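# The Optimal Error for Loss Gap Parity with Convex Clients Equals the Worst-Case Leveling Down

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning may ask that the shared model fall equally short of each one's best local model. EAGLE (Erraji et al., 2026) pursues this *loss gap parity* by penalizing the variance of the gaps with a weight $\lambda$, and it is guaranteed to approach stationarity. We determine how far this guarantee can be strengthened when the $K$ losses are convex, smooth and Lipschitz on a compact convex subset of $\mathbb R^d$, and their gaps differ by at most $\Gamma$. The answer is an explicit number $\mathcal E(K,\lambda,\Gamma)$. Every additive error above $\mathcal E$ is achievable with $O(d)$ bits of communication. For suitable dimension-free smoothness and Lipschitz constants, every error below $\mathcal E$ requires $2^{\Omega(d)}$ bits, even with unlimited local computation. The same number is the worst-case *leveling down*: the amount by which all clients could improve at once on an exact minimizer. It vanishes if and only if $4\lambda\Gamma(K-2)\le K-1$. The identity between optimal error and leveling down holds for every convex, shift-invariant penalty on the gaps.

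## 1 INTRODUCTION

A federated model can serve its clients very unevenly. Equalizing their losses is a poor remedy when some clients have harder data than others. Chu et al. (2023) and Erraji et al. (2026) therefore compare *loss gaps*, which measure each client's loss from its own optimum.

Erraji et al. propose EAGLE, which targets the average loss plus a multiple of the variance of the gaps. They prove convergence to stationarity in terms of a new heterogeneity measure $\Gamma$, the largest difference between two gaps. Two of their remarks motivate this work. First, they suggest that stronger guarantees may be difficult, since the objective is non-convex even for convex losses. Second, they observe that a large regularization weight $\lambda$ leads to leveling down.

We show that for convex losses these two phenomena have exactly the same worst-case size, namely

$$
\mathcal E(K,\lambda,\Gamma)=\max_{1\le m\le K}\ \frac{2\lambda(K-m)}{mK(K-1)}\Big((m-1)\Gamma-\frac{K-1}{4\lambda}\Big)_+^2. \tag{1}
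$$

Projecting EAGLE's weights onto a simplex gives a method whose error is at most $\mathcal E$ in the limit. Once the smoothness and Lipschitz constants are large enough, a smaller error needs exponential communication. A smaller error is also NP-hard to obtain for logistic regression over a polytope. Finally, an exact minimizer can be worse than another model for *every* client by any amount below $\mathcal E$, and by no more than $\mathcal E$.

We also determine how much parity can be guaranteed when utility is ignored. With many clients, subexponential communication guarantees almost nothing beyond what every model satisfies, even if an exactly fair model is known to exist.

**Related work.** The convex surrogate we use for the variance is the monotone mean–variance functional of Maccheroni et al. (2009), a penalized relative of the robust objective of Duchi and Namkoong (2019). Monotone hulls of general functionals appear in Filipović and Kupper (2007). Malekmohammadi and Yu (2024) give a condition for positive client weights under a variance penalty. Diana et al. (2021) note that equalizing errors can require negative weights, which destroy convexity. For two groups, Khalili et al. (2023) reduce loss equalization to convex programs, provided that neither group is the worse off at its own optimum. We compute the exact worst-case error of the surrogate on loss gaps for any $K$, and show that no efficient protocol improves on it.

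Alistarh and Korhonen (2021) prove communication lower bounds for non-convex local functions by reduction from set disjointness. Our local functions must be convex and uniformly close to each other, so we adapt the gap-$\ell_\infty$ argument of Bar-Yossef et al. (2004) instead. Encoding information in spherical caps is classical (Dudley, 1974). The idea of turning a relaxation gap into hardness comes from combinatorial optimization (Raghavendra, 2008; Vondrák, 2013).

## 2 FAIR FEDERATED LEARNING: FROM LOSS GAP PARITY TO LEVELING DOWN

There are $K\ge2$ clients with losses $L_k$ on a hypothesis space $\mathcal H\subset\mathbb R^d$. The gap of client $k$ is $r_k=L_k-\min_{\mathcal H}L_k$, and $r=(r_1,\dots,r_K)$. For $a\in\mathbb R^K$, we write $\bar a$ for its mean, $\mathbb V(a)=\frac1{K-1}\sum_k(a_k-\bar a)^2$ for its sample variance, and $\operatorname{rg}(a)=\max_k a_k-\min_k a_k$ for its range. Vector inequalities are coordinatewise, and a star on a function denotes its minimum over $\mathcal H$. We fix $\Gamma>0$.

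**Assumption 1.**

- $\mathcal H$ is compact and convex, with Euclidean diameter at most $R$.
- Each $L_k$ is convex and twice differentiable. On $\mathcal H$, it is $\beta$-smooth and $\|\nabla L_k\|\le B$.
- (Heterogeneity) $\operatorname{rg}(r(\theta))\le\Gamma$ for all $\theta\in\mathcal H$.

An *instance* is a problem that satisfies Assumption 1 for some $d,\beta,B,R$.

**Definition 1 (Aggregator).** An aggregator is a convex function $\Phi:\mathbb R^K\to\mathbb R$ with $\Phi(a+s\mathbf 1)=\Phi(a)+s$ for all $s\in\mathbb R$. Its objective is $F=\Phi\circ r$.

Any weighted mean plus a convex, shift-invariant penalty is an aggregator. Up to an additive constant, the pairwise objective that defines EAGLE corresponds to

$$
\Phi_\lambda(a)=\bar a+\frac{\lambda}{K(K-1)}\sum_{k\ne l}(a_k-a_l)^2=\bar a+2\lambda\mathbb V(a),\qquad\lambda>0.
$$

**Definition 2 (Leveling down).** The leveling down of a model $\theta$ is

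$$
\operatorname{LD}(\theta)=\max_{\theta'\in\mathcal H}\min_k\big(L_k(\theta)-L_k(\theta')\big).
$$

It is nonnegative, and it is a lower bound on the excess average loss of $\theta$.

**Definition 3 (Protocol).** Each client knows its whole loss function and has unlimited computing power. Clients interactively post bits that everyone sees, and may use shared randomness. The output $\hat\theta\in\mathcal H$ is a function of these bits and of the randomness. The *cost* is the largest number of bits posted. A protocol has *error at most $\alpha$* on a class of instances if, on each of them, $F(\hat\theta)\le F^*+\alpha$ with probability at least $2/3$.

Leveling down can occur because raising a gap may lower $\Phi$. This suggests a relaxation in which gaps may be raised for free:

$$
\Psi(a)=\min\{\Phi(b):b\ge a,\ \operatorname{rg}(b)\le\Gamma\},\qquad G=\Psi\circ r.
$$

On vectors of range at most $\Gamma$, the difference $\Phi(b)-\min_k b_k$ is bounded. Hence the minimum is attained and $F-G$ is uniformly bounded. The function $\Psi$ is convex and nondecreasing, and $\Psi(a+s\mathbf 1)=\Psi(a)+s$. Thus $G$ is convex and $G\le F$. We define the *relaxation gap*

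$$
\mathcal E_\Phi=\sup_{\text{instances}}(F^*-G^*).
$$

## 3 AN OPTIMAL ERROR GUARANTEE FOR LOSS GAP PARITY

Let $c=4\lambda K/(K-1)$. EAGLE weights the client gradients by

$$
w(r)=\mathbf 1+c(r-\bar r\mathbf 1).
$$

These weights sum to $K$ but can be negative. We replace them by their Euclidean projection $w^+(r)$ onto $W=\{w\ge0:\sum_kw_k=K\}$, and take one exact gradient step per round.

> **Algorithm 1 (EAGLE with projected weights).** Choose $\theta^0\in\mathcal H$ and set $\beta'=\beta+8\lambda B^2$. For $t=0,\dots,2T-1$:
>
> 1. Each client sends $r_k(\theta^t)$ and $\nabla L_k(\theta^t)$.
> 2. The server computes $w^+=w^+(r(\theta^t))$.
> 3. The server sets $\theta^{t+1}=\operatorname{proj}_{\mathcal H}\big(\theta^t-\frac1{\beta'K}\sum_kw_k^+\nabla L_k(\theta^t)\big)$.
>
> Return the endpoint $\hat\theta$ of the shortest of the last $T$ steps.

### 3.1 Theoretical Analysis

We first characterize the optimal error for an arbitrary aggregator, and then compute it for EAGLE. Constants in the bit counts may depend on every parameter except $d$. Proofs are in Appendix A.

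**Theorem 1 (Optimal error equals leveling down).** Let $\Phi$ be an aggregator and $\varepsilon>0$.

(a) The supremum of $\operatorname{LD}(\theta)$ over all instances and all global minimizers $\theta$ of $F$ is $\mathcal E_\Phi$.

(b) For all $\beta,B,R$, a deterministic protocol of cost $O(d)$ has error at most $\mathcal E_\Phi+\varepsilon$ under Assumption 1.

(c) Suppose $\varepsilon\le\mathcal E_\Phi$. There are $\beta,B$, independent of $d$, such that every protocol with error at most $\mathcal E_\Phi-\varepsilon$ under Assumption 1, with $\mathcal H$ the unit ball, has cost $\Omega(e^{d/16})$.

The hard losses in (c) satisfy the smoothness, gradient and heterogeneity bounds on all of $\mathbb R^d$, and the lower bound also holds for $\mathcal H=\mathbb R^d$. It therefore applies under the assumptions of Erraji et al., with no gradient noise. On the ball, posting all gaps on a net achieves any positive error with $2^{O(d)}$ bits, so exponential growth is the right order.

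**Theorem 2 (The exact value for EAGLE).** For $\Phi=\Phi_\lambda$, the relaxation gap is the number $\mathcal E$ in (1). Moreover, under Assumption 1 and with $\rho=2\beta'R^2/T$, Algorithm 1 satisfies

$$
F(\hat\theta)\le F^*+\mathcal E+\rho(1+2\lambda\Gamma+\lambda\rho),\qquad \operatorname{LD}(\hat\theta)\le\rho.
$$

Thus the optimal guarantee is reached by a method whose own leveling down tends to zero. Without the projection of the weights, stationarity can mean much less.

**Proposition 1 (Local minimizers).** Let $\Phi=\Phi_\lambda$. If $4\lambda\Gamma\le1$, then $F$ is convex on every instance. If $4\lambda\Gamma>1$, then for every $A>0$ some one-dimensional instance has a model with all gaps zero, and an interior local minimizer of $F$ with all gaps at least $A$.

We next drop utility and ask for parity alone. A *disparity measure* is a convex function $\mathcal D:\mathbb R^K\to\mathbb R$ that vanishes at $0$ and is invariant under permutations and common shifts. Let $\mathbf 1_m$ indicate the first $m$ coordinates, and put

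$$
t_m=(1-1/m)\Gamma,\qquad \mathcal D_{\rm opt}=\max_{1\le m\le K}\mathcal D(t_m\mathbf 1_m).
$$

**Theorem 3 (The attainable level of parity).** Let $\mathcal D$ be a disparity measure and $\varepsilon>0$.

(a) Under Assumption 1, a deterministic protocol of cost $O(d)$ finds a model with $\mathcal D(r(\hat\theta))\le\mathcal D_{\rm opt}+\varepsilon$.

(b) Suppose $\varepsilon\le\mathcal D_{\rm opt}$. For suitable $\beta,B$ independent of $d$, reaching $\mathcal D_{\rm opt}-\varepsilon$ on the unit ball with probability $2/3$ costs $\Omega(e^{d/16})$ bits. This holds even on instances in which some model has exactly equal gaps.

For the variance, $\mathcal D_{\rm opt}=(1-O(1/K))\Gamma^2/4$, while every model has variance at most $\frac K{K-1}\Gamma^2/4$. For the range, used by Chu et al. (2023), $\mathcal D_{\rm opt}=\frac{K-2}{K-1}\Gamma$, against the trivial bound $\Gamma$.

### 3.2 Practical Considerations

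**Choosing $\lambda$.** By (1), $\mathcal E=0$ exactly when $4\lambda\Gamma(K-2)\le K-1$. Convexity is therefore lost strictly before tractability. The table lists the three worst-case regimes. The last one is empty for two clients.

| Value of $4\lambda\Gamma$ | Local minimizers | Leveling down of global minimizers | Bits for a small fixed error |
|---|---|---|---|
| at most $1$ | all global | $0$ | $O(d)$ |
| in $\big(1,\frac{K-1}{K-2}\big]$ | arbitrarily bad | $0$ | $O(d)$ |
| above $\frac{K-1}{K-2}$ | arbitrarily bad | $\mathcal E>0$ | $2^{\Theta(d)}$ |

**Small datasets.** The losses in Theorem 1(c) have long descriptions. Small datasets could simply be sent to the server, but the same constant then limits computation.

**Theorem 4 (Logistic regression).** Fix $K$, rational $\lambda,\Gamma>0$, and $0<\varepsilon\le\mathcal E$. Consider instances in which $\mathcal H$ is a polytope and each $L_k$ is the average logistic loss of a linear model on an explicit dataset. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm has error at most $\mathcal E-\varepsilon$ for $\Phi_\lambda$ on these instances. This holds even with feature norms bounded by a suitable constant independent of $d$.

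## 4 THE EXTREMAL EXAMPLE

The value (1) arises when $m$ clients compete and the others are indifferent. On the centered simplex

$$
\mathcal H_0=\Big\{u\in\mathbb R^m:\ u_k\ge-\tfrac1m,\ \sum_ku_k=0\Big\},
$$

take the losses

$$
q_k(u)=t_m-\Gamma u_k\quad(k\le m),\qquad q_k(u)=0\quad(k>m). \tag{2}
$$

Each takes values in $[0,\Gamma]$ and has minimum zero. Since $q$ is affine, $\Phi_\lambda\circ q$ is convex. By symmetry, it is minimized at $u=0$.

Let $b(s)$ have its first $m$ coordinates equal to $t_m$ and the others equal to $s$, so that $b(0)=q(0)$. Then

$$
\Phi_\lambda(b(s))=\frac{mt_m+(K-m)s}{K}+\frac{2\lambda m(K-m)}{K(K-1)}(t_m-s)^2.
$$

This is minimized at

$$
\tau_m=t_m-\frac{K-1}{4\lambda m}=t_m-\frac K{cm}.
$$

Raising the indifferent clients to $(\tau_m)_+$ therefore lowers the objective by

$$
\mathcal E_m=\frac{2\lambda m(K-m)}{K(K-1)}(\tau_m)_+^2, \tag{3}
$$

which is the $m$-th term of (1). Hence $\mathcal E_{\Phi_\lambda}\ge\mathcal E$.

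For three clients, $\mathcal E=\frac\lambda6\big(\Gamma-\frac1{2\lambda}\big)_+^2$. The worst-case harm to every client thus grows without bound in $\lambda$, although the gaps never differ by more than $\Gamma$.

## 5 DISCUSSION AND CONCLUSION

For convex clients, the stationarity guarantee of EAGLE can be upgraded to a global guarantee with additive error $\mathcal E$. Below this value communication becomes exponential, and the part of the objective that is out of reach equals the worst-case leveling down.

These are worst-case results for convex losses with exact local optimal values. They do not directly cover gaps estimated on validation data, which may be negative. The constants $\beta$ and $B$ of our hard instances grow as $\varepsilon\to0$, and the optimal error for prescribed small values of these constants remains open. Finally, the general protocol of Theorem 1(b) uses a search that is exponential in $K$. Algorithm 1 avoids this for the variance penalty.

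# Supplementary Material

## A DETAILED PROOFS

We give four lemmas and then prove the main results. We write $\operatorname{Var}(a)=\frac1K\sum_k(a_k-\bar a)^2$, so that $\Phi_\lambda(a)=\bar a+\frac c2\operatorname{Var}(a)$. Note that $c\le8\lambda$.

The subgradients of an aggregator or a disparity measure are unchanged by common shifts, so they are bounded on $\{a:\operatorname{rg}(a)\le2\Gamma\}$. We let $\kappa$ be a sup-norm Lipschitz constant on this set.

### A.1 Lemmas

The first lemma turns non-smooth constructions on a convex set into smooth losses on $\mathbb R^d$.

**Lemma 1 (Extension and smoothing).** Let $\mathcal C\subset\mathbb R^d$ be compact and convex. Let $B_0\ge1$, $0<\delta\le1$ and $M=B_0^2/\delta$. Write $\theta_{\mathcal C}$ for the projection of $\theta$ onto $\mathcal C$, and $\Delta=\|\theta-\theta_{\mathcal C}\|$.

To each convex, $B_0$-Lipschitz $f:\mathcal C\to[0,\infty)$ one can associate a convex, nonnegative, $C^\infty$ function $\mathcal Sf$ on $\mathbb R^d$ that is $M$-Lipschitz and $(M^2/\delta)$-smooth, with

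$$
-\delta(1+\Delta)\le\mathcal Sf(\theta)-f(\theta_{\mathcal C})-M\Delta\le0. \tag{4}
$$

If $f\le f'+\Gamma$, then $\mathcal Sf\le\mathcal Sf'+\Gamma$. The map $\mathcal S$ commutes with the isometries that preserve $\mathcal C$.

*Proof.* Put $\tilde f(\theta)=\min_{\theta'\in\mathcal C}\{f(\theta')+M\|\theta-\theta'\|\}$. This function is convex, nonnegative, $M$-Lipschitz and at most $f(\theta_{\mathcal C})+M\Delta$. For $\theta'\in\mathcal C$ and $s=\|\theta'-\theta_{\mathcal C}\|$, the projection inequality and Cauchy–Schwarz give

$$
M\|\theta-\theta'\|\ge M\sqrt{\Delta^2+s^2}\ge\sqrt{M^2-B_0^2}\,\Delta+B_0s\ge(M-\delta)\Delta+B_0s.
$$

Hence $\tilde f(\theta)\ge f(\theta_{\mathcal C})+(M-\delta)\Delta$.

Next take the Moreau envelope of $(\tilde f-\delta/2)_+$ with parameter $\delta/M^2$. It is convex, nonnegative, $M$-Lipschitz and $(M^2/\delta)$-smooth, and it lies between $\tilde f-\delta$ and $(\tilde f-\delta/2)_+$. Let $\mathcal Sf$ be its convolution with a smooth radial probability density supported in the ball of radius $\delta/(2M)$.

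Jensen's inequality gives $\mathcal Sf\ge\tilde f-\delta$, and the Lipschitz bound gives $\mathcal Sf\le\tilde f$. This proves (4). Each of the four operations preserves the inequality $f\le f'+\Gamma$ and commutes with the isometries. ∎

We use the lemma as follows. Suppose that $f_1,\dots,f_K$ have minimum zero and that $\operatorname{rg}(f)\le\Gamma$ on $\mathcal C$. Set $L_k=\mathcal Sf_k$. On any $\mathcal H\supseteq\mathcal C$ we then have $r_k=L_k$ and $\operatorname{rg}(r)\le\Gamma$. If $\delta$ is small enough that $M\ge\kappa\delta$, then (4) yields

$$
F(\theta)\ge\Phi(f(\theta_{\mathcal C}))-\kappa\delta\ \text{ on }\mathbb R^d,\qquad F\le\Phi\circ f+\kappa\delta\ \text{ on }\mathcal C. \tag{5}
$$

The second lemma is a multi-party form of the gap-$\ell_\infty$ bound. Its proof follows Bar-Yossef et al. (2004).

**Lemma 2 (Detecting a planted column).** Fix $y\in\{0,\dots,n\}^p$ with $\operatorname{rg}(y)>1$. Each of $p$ players holds one row of a matrix in $\{0,\dots,n\}^{p\times N}$. In a NO input, every column has range at most $1$. In a YES input, one column equals $y$ and all others have range at most $1$. Distinguishing the two cases with probability $2/3$ costs at least $N/(18\cdot9^pp^2n^2)$ bits.

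*Proof.* Define the Hellinger distance by $h(P,Q)^2=1-\int\sqrt{PQ}$. We use three standard facts, all found in Bar-Yossef et al.:

- $h$ is a metric.
- Total variation distance is at most $\sqrt2\,h$.
- If a fair bit selects $P$ or $Q$, its mutual information with the resulting sample is at least $h(P,Q)^2$ bits.

Take a protocol of cost $C$, with shared randomness $U$ and transcript $\Pi$. Extend it arbitrarily to all matrices, stopping after $C$ bits.

Consider the path from $\mathbf 0$ to $n\mathbf 1$ that raises the $p$ coordinates by one in cyclic order. It has $pn$ edges and visits every $j\mathbf 1$, and all its vertices have range at most $1$. Draw independent uniform edges $E_1,\dots,E_N$, and let column $Z_i$ be a uniform endpoint of $E_i$. The columns are independent given $(E,U)$, so

$$
C\ge I(Z;\Pi\mid E,U)\ge\sum_iI(Z_i;\Pi\mid E,U).
$$

Fix an index $i$ whose term is at most $C/N$. For $s\in\{0,\dots,n\}^p$, let $P_s$ be the law of $(U,E_{-i},\Pi)$ when column $i$ is set to $s$. Since $(U,E_{-i})$ is independent of $(E_i,Z_i)$, the $i$-th term is at least the average of $h(P_s,P_{s'})^2$ over the edges $\{s,s'\}$. By Cauchy–Schwarz and the triangle inequality,

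$$
h(P_{j\mathbf 1},P_{\mathbf 0})\le\nu:=pn\sqrt{C/N}\qquad(0\le j\le n).
$$

Given $E_{-i}$, only one player's entry is random in each other column, so the rows are independent. Given $U$, the inputs that produce a fixed transcript form a product set. Hence $P_s$ has a density of the form $\prod_k\alpha_{k,s_k}$.

Suppose that $s''$ takes each coordinate from $s$ or from $s'$. Grouping factors, write the densities of $P_s,P_{s'},P_{s''}$ as $XY,X'Y',X'Y$. The product $XY'$ is also a probability density, so

$$
\int\sqrt{XX'}\,Y+1\ge\int\sqrt{XX'}\,(Y+Y')\ge2\int\sqrt{XX'YY'}.
$$

In other words, $h(P_{s''},P_s)\le\sqrt2\,h(P_s,P_{s'})$.

Let $s^k=(y_1,\dots,y_k,0,\dots,0)$ and $\nu_k=h(P_{s^k},P_{\mathbf 0})$. The vector $s^k$ takes each coordinate from $s^{k-1}$ or from $y_k\mathbf 1$. Therefore $\nu_k\le\nu_{k-1}+\sqrt2(\nu_{k-1}+\nu)$, and so $\nu_p\le3^p\nu$. Correctness forces $P_y$ and $P_{\mathbf 0}$ to have total variation distance at least $1/3$. Thus $\nu_p^2\ge1/18$, which gives the claim. ∎

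The last two lemmas concern $\Phi_\lambda$. The first collects known properties of the monotone mean–variance functional

$$
\Psi_\lambda(a)=\max_{w\in W}\frac1K\sum_k\Big(w_ka_k-\frac{(w_k-1)^2}{2c}\Big),\qquad J=\Psi_\lambda\circ r.
$$

**Lemma 3 (Projected weights).** Let $\tau=\tau(a)$ solve $c\sum_k(a_k-\tau)_+=K$. Then $w_k^+(a)=c(a_k-\tau)_+$ and

$$
\Phi_\lambda(a)-\Psi_\lambda(a)=\frac c2\operatorname{Var}\big((\tau\mathbf 1-a)_+\big). \tag{6}
$$

Under Assumption 1, $J$ is convex and $\beta'$-smooth, $J\le G\le F$, and $\nabla J=\frac1K\sum_kw_k^+(r)\nabla L_k$.

*Proof.* For $w\in W$, completing the square shows that the maximized expression equals

$$
\Phi_\lambda(a)-\frac{\|w-w(a)\|^2}{2cK}. \tag{7}
$$

The unique maximizer is thus $w^+(a)$, and the usual formula for projection onto a simplex gives its stated form. The vector $w^+(a)-w(a)$ has mean zero and differs from $c(\tau\mathbf 1-a)_+$ by a constant. This proves (6).

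As a maximum of nondecreasing affine functions, $\Psi_\lambda$ is convex and nondecreasing, so $J$ is convex. For $b\ge a$ we have $\Psi_\lambda(a)\le\Psi_\lambda(b)\le\Phi_\lambda(b)$, so $J\le G$.

Danskin's theorem gives the gradient. The entries of $w^+/K$ form a probability vector, and $w^+$ is $c$-Lipschitz in $a$. Hence $\nabla J$ is Lipschitz with constant $\beta+cB^2\le\beta'$. ∎

The next lemma is where it matters that the $r_k$ are gaps. The most heavily weighted client has gap zero at its own optimum, and this limits how high the threshold $\tau$ can be.

**Lemma 4 (Nearly stationary points of $J$).** Let $\rho\ge0$ and $\theta\in\mathcal H$. If $\langle\nabla J(\theta),\theta-\theta'\rangle\le\rho$ for all $\theta'\in\mathcal H$, then

$$
J(\theta)\le J^*+\rho,\qquad F(\theta)\le J(\theta)+\mathcal E+\lambda\rho(2\Gamma+\rho).
$$

*Proof.* The first claim follows from convexity. For the second, let $\tau=\tau(r(\theta))$ and $\pi=w^+(r(\theta))/K$. Let $S$ be the support of $\pi$ and $m=|S|$.

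Choose $k$ with $\pi_k\ge1/m$. At a minimizer of $L_k$, the $k$-th gap is zero and all others are at most $\Gamma$. With $\pi$ held fixed, the convex function $\sum_l\pi_lr_l$ has gradient $\nabla J(\theta)$ at $\theta$. Therefore

$$
\sum_l\pi_lr_l(\theta)\le(1-\pi_k)\Gamma+\rho\le t_m+\rho.
$$

On $S$ we have $r_l(\theta)=\tau+K\pi_l/c$. The left side is thus $\tau+\frac Kc\sum_l\pi_l^2\ge\tau+\frac K{cm}$, and so $\tau\le\tau_m+\rho$.

Since gaps are nonnegative, $(\tau\mathbf 1-r(\theta))_+$ lies in the box $\{0\}^S\times[0,\tau_+]^{S^c}$. The variance is convex, so its maximum on this box is attained at a vertex. Such a vertex has $j\ge m$ coordinates equal to zero and the others equal to $\tau_+$.

The sequence $\tau_j$ is increasing, so $\tau_+\le(\tau_j)_++\rho$. By (6) and (3),

$$
F(\theta)-J(\theta)\le\frac c2\,\frac{j(K-j)}{K^2}\big((\tau_j)_++\rho\big)^2\le\mathcal E_j+\frac c8(2\Gamma\rho+\rho^2).
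$$

We conclude using $\mathcal E_j\le\mathcal E$ and $c\le8\lambda$. ∎

### A.2 Proof of Theorem 1

**Part (b).** Fix a small $\rho>0$. A vector of norm at most $B$, or a point of $\mathcal H$, can be sent to accuracy $\rho$ with $O(d)$ bits by using a net. A gap lies in $[0,BR]$ and needs $O(1)$ bits.

The protocol first minimizes $G$. At the current point $\theta$, the clients post rounded gaps $\tilde r_k$ and rounded gradients $\tilde g_k$. Any $\pi\in\partial\Psi(\tilde r)$ is a probability vector, because $\Psi$ is nondecreasing and commutes with shifts. Hence, for all $\theta'\in\mathcal H$,

$$
G(\theta')\ge\Psi(\tilde r)+\langle\pi,r(\theta')-\tilde r\rangle\ge G(\theta)+\Big\langle\sum_k\pi_k\tilde g_k,\theta'-\theta\Big\rangle-(2+R)\rho.
$$

After $\lceil(BR/\rho)^2\rceil$ rounds, the averaged projected subgradient method therefore returns a point $\theta_0$ with $G(\theta_0)\le G^*+(3+R)\rho$.

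Let $\theta_k$ minimize $L_k$, and let $\mathcal H'=\operatorname{conv}(\theta_0,\dots,\theta_K)$. The restriction to $\mathcal H'$ is an instance with the same gap functions. By the definition of $\mathcal E_\Phi$,

$$
\min_{\mathcal H'}F\le G(\theta_0)+\mathcal E_\Phi\le F^*+\mathcal E_\Phi+(3+R)\rho.
$$

Each client now posts an approximation of $\theta_k$. The clients then post rounded gaps on a $\rho$-grid of convex combinations of the $K+1$ points, and the best grid point is returned. Neither the size of the grid nor the Lipschitz constant $\kappa B$ of $F$ depends on $d$. A small enough $\rho$ proves (b).

**Base instances.** Both remaining constructions start from an instance with $F^*>G^*$. Denote its domain by $\mathcal H_0\subset\mathbb R^{d_0}$, its gaps by $q$, and its optimal value by $F_0^*$. After translating and rescaling, $0$ minimizes its relaxation and $\mathcal H_0$ lies in the unit ball.

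Let $b$ attain $\Psi(q(0))$, and put $\xi=b-q(0)\ge0$. Since $\Phi(b)<F_0^*$, the vector $\xi$ is not a multiple of $\mathbf 1$. Below, $n$ is a large integer and $\delta=1/n$. Constants in $O(\delta)$ depend only on $\Phi$, $\Gamma$, $b$ and the base instance.

**Part (a).** Suppose that $\theta$ minimizes $F$ and $r(\theta')\le r(\theta)-\ell\mathbf 1$. Then

$$
G^*\le G(\theta')\le G(\theta)-\ell\le F^*-\ell.
$$

Thus $\operatorname{LD}(\theta)\le\mathcal E_\Phi$, which also settles the case $\mathcal E_\Phi=0$.

Now let $0<\ell<\mathcal E_\Phi$, and choose a base instance with $\Phi(b)+\ell<F_0^*$. On the convex set $\mathcal C=\{(u,z):0\le z\le1,\ u\in(1-z)\mathcal H_0\}$, define

$$
f(u,z)=q(u)+\ell z\mathbf 1+\big(n(z-1)+1\big)_+\,\xi.
$$

Each coordinate is convex and has minimum zero. If $z\le1-\delta$, then $\operatorname{rg}(f)\le\Gamma$ and $\Phi(f)\ge F_0^*$. If $z>1-\delta$, then $\|u\|\le\delta$. Up to a common shift and an error $O(\delta)$, the vector $f$ is then a convex combination of $q(0)$ and $b$. So $\operatorname{rg}(f)\le\Gamma+O(\delta)$ everywhere.

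Multiply $f$ by a factor $1-O(\delta)$ to make its range at most $\Gamma$. This changes its values by $O(\delta)$. Apply Lemma 1, and take the unit ball as $\mathcal H$.

By (5), $F^*\le F(0,1)\le\Phi(b)+\ell+O(\delta)$. Again by (5), for small $\delta$, every minimizer $\theta$ of $F$ projects to a point $(u,z)\in\mathcal C$ with $z>1-\delta$. The point $(u,0)$ also lies in $\mathcal C$, and (4) gives

$$
L_k(\theta)-L_k(u,0)\ge f_k(u,z)-f_k(u,0)-\delta\ge\ell-O(\delta)
$$

for every $k$. Letting $\delta\to0$ and then $\ell\to\mathcal E_\Phi$ proves (a).

**Part (c).** Choose a base instance with $F_0^*-\Phi(b)\ge\mathcal E_\Phi-\varepsilon/2$. We hide the vector $b$ at one of exponentially many locations.

Let $d'=d-d_0$ and $N=\lfloor e^{d'/16}\rfloor$. There are unit vectors $v_1,\dots,v_N\in\mathbb R^{d'}$ with pairwise inner products at most $1/2$. Indeed, two normalized random sign vectors violate this with probability at most $e^{-d'/8}$ by Hoeffding's inequality, and a union bound applies.

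Let $A=\max_k\xi_k$. For $x\in\{0,\dots,n\}^N$, define the convex, $An$-Lipschitz function

$$
g_x(z)=A\max\Big\{0,\ \max_i\big[n(\langle v_i,z\rangle-1)+x_i/n\big]\Big\}.
$$

For $n\ge2$, it has the following properties on the unit ball $\mathbb B$ of $\mathbb R^{d'}$:

- $0\le g_x\le A$, and $g_x(z)=0$ if $\|z\|\le1-\delta$.
- $g_x(v_i)=Ax_i/n$.
- $g_x-g_{x'}\le\frac An\max_i(x_i-x_i')_+$.

Let $\mathcal C$ be the convex hull of $\mathcal H_0\times\{0\}$ and $\{0\}\times\mathbb B$. Its points $(u,z)$ satisfy $u\in\mathcal H_0$ and $\|u\|+\|z\|\le1$.

Consider Lemma 2 with $p=K$ and $y_k=\lfloor n\xi_k/A\rfloor$. For large $n$ we have $\operatorname{rg}(y)>1$. Player $k$, who holds the row $x^k$, forms

$$
f_k(u,z)=q_k(u)+g_{x^k}(z)\qquad\text{on }\mathcal C.
$$

This function is convex and has minimum zero.

We check the heterogeneity bound for both YES and NO inputs. If $\|z\|\le1-\delta$, then $f=q(u)$. Otherwise $\|u\|\le\delta$, and

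$$
\begin{aligned}
f_k-f_l&\le q_k(0)-q_l(0)+(\xi_k-\xi_l)_++O(\delta)\\
&=\max\{q_k(0)-q_l(0),\ b_k-b_l\}+O(\delta)\le\Gamma+O(\delta).
\end{aligned}
$$

Multiply $f$ by a factor $1-O(\delta)$, independent of the input, to make its range at most $\Gamma$. The two kinds of input then differ as follows:

$$
\text{NO:}\quad\text{every }(u,z)\in\mathcal C\text{ has }f(u,z)=q(u)+s\mathbf 1+O(\delta)\text{ for some }s\ge0; \tag{8}
$$

$$
\text{YES:}\quad f(0,v_i)=b+O(\delta)\text{ at the planted column }i. \tag{9}
$$

Each player can form $L_k=\mathcal Sf_k$ alone. By Lemma 1, these losses satisfy the required bounds on $\mathbb R^d$, with $\beta$ and $B$ independent of $d$.

The players run a protocol of cost $C$ and error at most $\mathcal E_\Phi-\varepsilon$, and project its output onto $\mathcal C$. On a NO input, (8) gives

$$
\Phi(f(\hat\theta_{\mathcal C}))\ge F_0^*-O(\delta).
$$

On a YES input, (5) and (9) give, with probability at least $2/3$,

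$$
\Phi(f(\hat\theta_{\mathcal C}))\le\Phi(b)+\mathcal E_\Phi-\varepsilon+O(\delta)\le F_0^*-\varepsilon/2+O(\delta).
$$

Each player posts $f_k(\hat\theta_{\mathcal C})$ to accuracy $\delta$. For a large enough $n$, independent of $d$, this separates the two cases. Lemma 2 yields

$$
C+O(K\log n)\ge\frac{N}{18\cdot9^KK^2n^2},
$$

so $C=\Omega(e^{d/16})$. The argument applies to any $\mathcal H\supseteq\mathcal C$, including the unit ball and $\mathbb R^d$. ∎

### A.3 Proof of Theorem 2

Section 4 shows that $\mathcal E_{\Phi_\lambda}\ge\mathcal E$. At a minimizer of $J$, Lemma 4 applies with $\rho=0$ and gives $F^*\le J^*+\mathcal E\le G^*+\mathcal E$. This proves equality.

By Lemma 3, Algorithm 1 is projected gradient descent on $J$ with step size $1/\beta'$. For a convex, $\beta'$-smooth function, this method satisfies $J(\theta^T)-J^*\le\beta'R^2/(2T)$, and each step decreases $J$ by at least $\frac{\beta'}2\|\theta^{t+1}-\theta^t\|^2$ (Beck, 2017, Chapter 10). The shortest of the last $T$ steps, from $\theta^t$ to $\hat\theta$, thus has length at most $R/T$.

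For every $\theta'\in\mathcal H$, the projection inequality gives

$$
\langle\nabla J(\theta^t)+\beta'(\hat\theta-\theta^t),\ \hat\theta-\theta'\rangle\le0.
$$

By smoothness, $\langle\nabla J(\hat\theta),\hat\theta-\theta'\rangle\le2\beta'R^2/T=\rho$. Lemma 4 and $J^*\le F^*$ now give the bound on $F(\hat\theta)$.

Finally, lowering all gaps by at least $\ell$ lowers $J$ by at least $\ell$. Hence $\operatorname{LD}(\hat\theta)\le J(\hat\theta)-J^*\le\rho$. ∎

### A.4 Proof of Proposition 1

If $4\lambda\Gamma\le1$, then $w_k(r)\ge1-4\lambda\Gamma\ge0$. By (7), $F$ equals the convex function $J$.

Otherwise, let $s_0=1/(4\lambda)$ and $\delta=1/n$. On $\mathcal C=\mathcal H=[0,2]$, define

$$
\begin{aligned}
f_1(z)&=2Az+\big(\Gamma+n(\Gamma-s_0)\big)(z-1)_+,\\
f_k(z)&=(2A+\Gamma)z+n(\Gamma-s_0)(z-1-\delta)_+\qquad(k\ge2).
\end{aligned}
$$

These functions are convex and nonnegative, and they vanish at $0$. The difference $f_2-f_1$ rises from $0$ to $\Gamma$ on $[0,1]$, falls to $s_0$ on $[1,1+\delta]$, and then stays constant. Moreover,

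$$
\Phi_\lambda(f)=f_2+\psi(f_2-f_1),\qquad\psi(s)=(2\lambda s^2-s)/K,
$$

and $s_0$ is the unique minimizer of $\psi$.

Set $L_k=\mathcal Sf_k$. As $n\to\infty$, (5) gives

$$
F(1)\to2A+\Gamma+\psi(\Gamma),\qquad F(1+\delta)\to2A+\Gamma+\psi(s_0),\qquad F(2)\to\infty.
$$

For large $n$, the minimum of $F$ on $[1,2]$ is therefore attained in $(1,2)$. All gaps there are at least $2A-\delta\ge A$, while all gaps vanish at $0$. ∎

### A.5 Proof of Theorem 3

**Part (a).** Restrict the instance to the convex hull of $K$ local minimizers, one per client. Let $\theta$ minimize $\max_kr_k$ on this hull, with value $\tau$. By the minimax theorem, $\theta$ also minimizes $\sum_k\pi_kr_k$ for a probability vector $\pi$ supported on clients with $r_k(\theta)=\tau$.

Let $S$ be the support of $\pi$. Comparing with the optimum of the most heavily weighted client, as in Lemma 4, gives $\tau\le t_{|S|}$.

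The vector $r(\theta)$ lies in $\{\tau\}^S\times[0,\tau]^{S^c}$. Up to a permutation, each vertex of this box is $\tau\mathbf 1_j$ with $j\ge|S|$, which is a convex combination of $0$ and $t_j\mathbf 1_j$. Since $\mathcal D_{\rm opt}\ge\mathcal D(t_1\mathbf 1_1)=0$, convexity gives $\mathcal D(r(\theta))\le\mathcal D_{\rm opt}$. The grid search from Theorem 1(b) finds a point within $\varepsilon$ of this bound.

**Part (b).** Let $m$ attain $\mathcal D_{\rm opt}>0$, so that $2\le m\le K-1$. Use the construction of Theorem 1(c) with the base instance (2) and $b=b(\Gamma)$. Its heterogeneity bound and properties (8) and (9) only require $b\ge q(0)$ and $\operatorname{rg}(b)\le\Gamma$, which hold here.

This time there are two players, and $y=(0,n)$. The first player's row is shared by the first $m$ clients, and the second player's row by the others.

On a YES input, consider the segment from $(0,0)$ to $(0,v_i)$. Permuting the coordinates of $u$ preserves $\mathcal C$, fixes the segment and permutes $f_1,\dots,f_m$. By Lemma 1, the first $m$ gaps agree along the segment. The remaining gaps are identical functions. The difference between the two groups moves continuously from $t_m+O(\delta)>0$ to $t_m-\Gamma+O(\delta)<0$, so some model has exactly equal gaps.

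On the unit ball, (4) gives $\mathcal D(r(\theta))=\mathcal D(f(\theta_{\mathcal C}))+O(\delta)$. A successful output on a YES input therefore satisfies

$$
\mathcal D(f(\hat\theta_{\mathcal C}))\le\mathcal D_{\rm opt}-\varepsilon+O(\delta).
$$

Averaging over permutations of the first $m$ coordinates shows that $\mathcal D(q(u))\ge\mathcal D(q(0))=\mathcal D_{\rm opt}$. On a NO input, (8) then gives $\mathcal D(f)\ge\mathcal D_{\rm opt}-O(\delta)$ throughout $\mathcal C$.

The players separate the two cases as before, answering NO if the protocol gives no output within its budget. Lemma 2 completes the proof. ∎

### A.6 Proof of Theorem 4

We use the PCP theorem with a constant number of repetitions (Arora et al., 1998). For every $\delta=1/n$ there is an integer $Q$ for which the following problem is NP-hard. Given $M$ Boolean constraints, each on $Q$ distinct variables among $z_1,\dots,z_N\in\{\pm1\}$, decide whether all of them can be satisfied or at most $\delta M$ can.

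Define

$$
\chi(z)=\frac1M\sum_{\text{constraints }C}\ \sum_{\sigma\in\{\pm1\}^Q\text{ satisfying }C}\Big(1-Q+\sum_{i\in C}\sigma_iz_i\Big)_+.
$$

This function is convex and nonnegative, and $\chi(0)=0$. At a vertex of $[-1,1]^N$, it equals the fraction of satisfied constraints. Its maximum on the cube is therefore $1$ in the first case and at most $\delta$ in the second.

Let $m$ attain (1), take $q$ from (2), and let $b=b(\tau_m)$. On $\mathcal H=\mathcal H_0\times[-1,1]^N\times\{1\}$, put

$$
f=(1-2\delta/\Gamma)\big(q(u)+\chi(z)(b-q(0))\big).
$$

Each $f_k$ has minimum zero and is at most $\Gamma-2\delta$. By Section 4, the minimum of $\Phi_\lambda\circ f$ is at most $\Phi_\lambda(q(0))-\mathcal E+O(\delta)$ in the first case. It is at least $\Phi_\lambda(q(0))-O(\delta)$ in the second.

It remains to realize $f$ by logistic losses. We use the last coordinate of $\theta$ for constants and pad $\chi$ to $2^QM$ terms. Each $f_k$ is then an average of polynomially many terms $\langle\phi,\theta\rangle_+$. The vectors $\phi$ are rational, and their norms are bounded independently of $M$ and $N$.

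For each term, give client $k$ one positively labeled example with feature vector $-n\phi$, and $n-1$ examples with feature vector zero. Since

$$
0\le\tfrac1n\log(1+e^{ns})-s_+\le\delta,
$$

the resulting logistic gaps satisfy $|r_k-f_k|\le\delta$. In particular, $\operatorname{rg}(r)\le\Gamma$ and $F=\Phi_\lambda\circ f+O(\delta)$.

In the first case, an output with error at most $\mathcal E-\varepsilon$ satisfies $\Phi_\lambda(f(\hat\theta))\le\Phi_\lambda(q(0))-\varepsilon+O(\delta)$. In the second, every output satisfies $\Phi_\lambda(f(\hat\theta))\ge\Phi_\lambda(q(0))-O(\delta)$. For a small fixed $\delta$, computing this rational number decides the NP-hard problem. ∎
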